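# The Sample Complexity of Data-Driven Covariate Selection with Cycles and Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven covariate selection accepts an adjustment set when a witness variable becomes independent of the outcome. Given faithfulness and an independence oracle, this rule is known to be sound even with feedback and latent confounding. We determine what the search costs when the oracle is replaced by $n$ samples. Ordinary model selection among $M$ candidates costs a factor $\log M$. Here the cost is a power of $M$. In every linear Gaussian model with pre-treatment covariates, about $M^2$ samples suffice, provided that the noise variance of the treatment is generic. For $p$ covariates this is $4^p$ up to polynomial factors. We show that $4^p$ is also necessary, for every estimator, in faithful models with random coefficients in which the rule identifies the effect. In nonparametric models we construct confidence intervals that need no faithfulness, with coverage averaged over one parameter of the treatment mechanism. For binary variables and adjustment sets of size at most $k$, their length $p^{2k+2}/(\alpha^2\sqrt n)$ at level $1-\alpha$ is minimax optimal in $p$, $n$ and $\alpha$. Finally, the cost falls back to $\log M$ when the data come from many independent centres.

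## 1 Introduction

When an experiment is not possible, the effect of a treatment $X$ on an outcome $Y$ is usually estimated by adjusting for covariates. Omitting a confounder biases the estimate, and so does including a collider. The causal graph that would tell them apart is rarely known.

Entner, Hoyer and Spirtes [1] showed that the data can certify a choice. If a covariate $W$ is dependent on $Y$ given a set $\mathbf Z$, but independent of $Y$ given $\mathbf Z$ and $X$, then $\mathbf Z$ is a valid adjustment set. Li et al. [2] restricted the search for $(W,\mathbf Z)$ to Markov blankets. Garcez Vicente, van Seeventer and Salehkaleybar [3] proved that the same rules remain sound and complete when the covariates form feedback loops.

These guarantees concern an oracle. With data, a pair is accepted because a test fails to reject, and every further candidate is another chance for a biased set to pass. In the simulations of [3], the fraction of returned sets that are valid hardly improves with the sample size, although the estimation error does. The oracle theory does not say how wrong the estimate can be.

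As an example, suppose that a cancer registry records the distance to a specialist clinic, the therapy, the outcome and thirty health indicators. Each indicator either affects the outcome and must be adjusted for, or only reflects a latent frailty and must be left out. With distance as the witness, exactly one subset may give an independence. However, there are about $10^9$ subsets, and wrong ones can come extremely close.

In this paper we quantify this effect. Our main contributions are:

(i) for linear models, we bound the error of any selected set in any graph, which shows that $4^p\,\mathrm{poly}(p)$ samples suffice (Theorem 6.1). We prove that the base $4$ is optimal, by locating a sharp threshold in faithful random models (Theorem 7.1);

(ii) for nonparametric models, we give confidence intervals that are valid after any search and without faithfulness (Theorem 6.3), and prove a matching lower bound on their length (Theorem 7.2);

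(iii) we show that independent centres reduce the cost of the search from polynomial to logarithmic in the number of candidates (Theorem 6.4).

## 2 Preliminaries and problem formulation

We consider a simple structural causal model (SCM) [4]: the noises are independent, and every subsystem of equations has a unique solution. Its graph may have cycles and latent nodes. In such a model, $\sigma$-separation implies conditional independence [4]. The converse is $\sigma$-faithfulness, which we do not assume. In acyclic graphs, $\sigma$-separation is d-separation.

We observe $n$ independent copies of $(\mathbf C,X,Y)$, where $\mathbf C$ consists of $p$ covariates. A *candidate* is a pair $(W,\mathbf Z)$ with $W\in\mathbf C$ and $\mathbf Z\subseteq\mathbf C\setminus\{W\}$. A list of $M$ candidates is fixed in advance, and a method may choose from it in any data-dependent way. The full list has $M=p2^{p-1}$. The list with $|\mathbf Z|\le k$ has $M\le p^{k+1}$.

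**Def. 2.1 (R1 [1, 2, 3]).** A candidate satisfies R1 if $W\not\perp\!\!\!\perp Y\mid\mathbf Z$ and $W\perp\!\!\!\perp Y\mid\mathbf Z\cup\{X\}$.

By contraction, these conditions imply $W\not\perp\!\!\!\perp X\mid\mathbf Z$. We measure the strength of a witness by this last dependence.

Throughout, we assume the following.

(i) No covariate is a descendant of $X$. For the linear results only, we also assume as in [3] that $Y$ has no children and that $X$ has no child other than $Y$.

(ii) One scalar parameter of the treatment mechanism, specified in Section 4, is drawn from a density bounded by $\kappa$. The rest of the model is fixed and arbitrary.

**Remark 1.** The scalar is drawn once for the whole population and is not observed. Unless stated otherwise, probabilities refer to this draw and to the sample. Some assumption of this kind is unavoidable, since faithfulness alone permits no uniformly consistent inference [5]. The usual argument for faithfulness draws *all* parameters from a density [6], whereas (ii) draws one. The difference matters with feedback, because linear cyclic models obey d-separation [4] and can therefore violate $\sigma$-faithfulness at every parameter value.

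## 3 Related works

**Adjustment sets.** Besides [1, 2, 3], recent local methods allow post-treatment covariates [7] or learn the structure around a target in cyclic models [8]. Their soundness and completeness theorems assume exact independence information. The closest work to ours is that of Silva and Evans [9]. They observed that R1 can nearly hold under strong confounding, and derived bounds on the effect from user-specified limits on path cancellations. To our knowledge, no previous work determines how the error depends on the size of the search.

**Faithfulness and inference.** Uniform consistency can be restored by assuming that nonzero dependences are large [10], or by weaker conditions of that type [11]. With a lower bound on nonzero partial correlations, sparse graphs can be learned from logarithmically many samples [12]. Uhler et al. [13] showed that such a bound often fails for random coefficients. This removes a sufficient condition for learning the graph, but does not give a lower bound for estimating an effect. Zhao [14] studies how weak edges affect honest intervals after causal discovery. Karlsson and Krijthe [15] use independent mechanisms across environments to detect confounding.

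**Techniques.** The idea that a structural independence should survive a change of parameters is Pearl's stability [16]. Boeken, Forré and Mooij [17] mix mechanisms and use the resulting polynomials to show that faithfulness is topologically typical. We mix only the treatment mechanism, and mix it with a randomized trial, so that the coefficients of the polynomials determine the bias. We also use an elementary case of the Remez inequality and the Fourier second-moment method from random number partitioning [18]. Coverage averaged over a parameter is familiar from empirical Bayes inference [19].

## 4 Perturbing the treatment mechanism

We first specify the scalar in assumption (ii). In linear models it is the variance of the treatment's own noise.

**Def. 4.1 (Linear setting).** The SCM is linear with centred Gaussian noise, and $(\mathbf C,X,Y)$ has a nonsingular covariance matrix. By (i) we can write
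$$X=X^\circ+U_X,\qquad Y=\beta X+Y^\circ,\qquad U_X\sim\mathcal N(0,v),$$
where $(\mathbf C,X^\circ,Y^\circ)$ is independent of $U_X$ and its law does not depend on $v$. The variance $v$ has density at most $\kappa$, and $\operatorname{Var}X\le\sigma^2$ on its support. The target is $\beta$.

For instance, the noise variances in the simulations of [3] are drawn with $\kappa=2$.

In nonparametric models, the scalar is the fraction of units whose treatment is decided by chance. Following game theory, we call such a decision a tremble.

**Def. 4.2 (Nonparametric setting).** Let $X\in\{0,1\}$ and $|Y|\le1$. Independently of all other noise, the equation of $X$ is replaced with probability $\theta$ by a fair coin. The resulting law is $P_\theta$. The rate $\theta$ has density at most $\kappa$ on $[0,\frac12]$. The target is $\psi=E[Y\mid\operatorname{do}(X=1)]$, which does not depend on $\theta$.

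The other treatment arm is symmetric. This setting allows mediators, and allows $X$ and $Y$ to lie on a common cycle.

**Lemma 4.3 (Trembling).** *The model with trembles is simple and has no new edges, and the law of $\mathbf C$ does not depend on $\theta$. Put $t=\theta/(2-2\theta)$ and $m(\mathbf C)=E[Y\mid\operatorname{do}(X=1),\mathbf C]$. Then*
$$E_\theta[X\mid\mathbf C]=(1-\theta)\big(E_0[X\mid\mathbf C]+t\big),\qquad E_\theta[XY\mid\mathbf C]=(1-\theta)\big(E_0[XY\mid\mathbf C]+t\,m(\mathbf C)\big).$$

All proofs are in the appendix.

## 5 Adjustment set

We now bound the bias of an arbitrary set $\mathbf Z$ by the amount by which it violates R1.

In the linear setting, let $\beta_{\mathbf Z}$ be the coefficient of $X$ in the regression of $Y$ on $(X,\mathbf Z)$. Write $\rho$ for partial correlations, and let $\nu_{\mathbf Z}^2=\operatorname{Var}(Y\mid X,\mathbf Z)/\operatorname{Var}(X\mid\mathbf Z)$. Fix $\alpha\in(0,1)$.

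**Theorem 5.1 (Bias in linear models).** *With probability at least $1-\alpha$, every candidate satisfies*
$$|\rho_{WX\cdot\mathbf Z}|\;|\beta_{\mathbf Z}-\beta|\le\frac{2\kappa\sigma^2M}{\alpha}\,\nu_{\mathbf Z}\,|\rho_{WY\cdot X\mathbf Z}|.$$

In the nonparametric setting, three scalar moments take the place of the partial correlation, whatever the dimension of $\mathbf Z$.

**Def. 5.2 (Violation of R1).** A candidate is *relevant* if $W$ is bounded and $|\operatorname{Cov}_0(X,W\mid\mathbf Z)|$ is bounded away from zero. For such a candidate, define under $P_\theta$
$$e=P_\theta(X=1\mid\mathbf Z),\qquad R=\frac{\operatorname{Cov}_\theta(Y,W\mid X=1,\mathbf Z)}{\operatorname{Cov}_\theta(X,W\mid\mathbf Z)}.$$
Its adjusted mean and its violation are
$$A_\theta=E\big[E_\theta[Y\mid X=1,\mathbf Z]\big],\qquad T_\theta=\sum_{i=1}^3\big|E[e^iR]\big|.$$

Both are functionals of the observed law, so computing them does not require $\theta$. The independence in R1 gives $T_\theta=0$. By Lemma 4.3, the corresponding $\sigma$-separation gives $T_\theta=0$ for every $\theta$.

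**Lemma 5.3 (Small violations are rare).** *For each relevant candidate there is a number $N\ge0$, not depending on $\theta$, such that $|A_\theta-\psi|\le T_\theta+N$. If $N>0$, then $T_\theta=0$ for at most two values of $\theta$, and*
$$\Pr(T_\theta\le\varepsilon)\le21\kappa\sqrt{\varepsilon/N}\qquad\text{for all }\varepsilon>0.$$

**Theorem 5.4 (Bias in nonparametric models).** *For each relevant candidate, there are at most two rates $\theta$ at which R1 holds and $A_\theta\ne\psi$. With probability at least $1-\alpha$, every relevant candidate satisfies*
$$|A_\theta-\psi|\le(22\kappa M/\alpha)^2\,T_\theta.$$

## 6 Algorithm

In the linear setting, the usual search based on sample partial correlations needs no modification. Hats denote quantities computed from the sample second-moment matrix.

**Theorem 6.1 (Error after selection in linear models).** *There is an absolute constant $c$ with the following property. Suppose $\delta_n:=\sqrt{(p+\log(2/\alpha))/n}\le1/c$. With probability at least $1-2\alpha$, every candidate with $|\hat\rho_{WX\cdot\mathbf Z}|\ge c\delta_n$ satisfies*
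$$|\hat\beta_{\mathbf Z}-\beta|\le\frac{c\kappa\sigma^2M}{\alpha}\;\nu_{\mathbf Z}\;\frac{|\hat\rho_{WY\cdot X\mathbf Z}|+\delta_n}{|\hat\rho_{WX\cdot\mathbf Z}|}.$$
*On the same event, all sample partial correlations are within $c\delta_n$ of their population values.*

Select the eligible candidate that minimizes the last fraction. If some candidate satisfies R1 with $|\rho_{WX\cdot\mathbf Z}|\ge s\ge2c\delta_n$, the minimum is $O(\delta_n/s)$. The error is then of order $M\sqrt{p/n}$ when the other factors are held fixed. Thus a sample size of order $p^34^p$ suffices for the full list, in any graph.

In the nonparametric setting, we allow any estimator of $A$ and $T$ with a known error bound. Setting $\hat T=\infty$ discards a candidate, for example because its witness is weak.

**Def. 6.2 (Accurate estimators).** Statistics $\hat A\in[-1,1]$ and $\hat T\in[0,\infty]$ are *$\delta$-accurate* for a candidate, where $\delta>0$, if one of the following holds:

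(a) the candidate is relevant, and $E_\theta\big[|\hat A-A_\theta|+(T_\theta-\hat T)_+\big]\le\delta$ for all $\theta\in[0,\frac12]$;

(b) $P_\theta(\hat T<\infty)\le\delta$ for all $\theta\in[0,\frac12]$.

For binary variables and $|\mathbf Z|\le k$, plug-in estimators achieve $\delta=O_k(n^{-1/2})$ in every model (Appendix A.9).

**Theorem 6.3 (Confidence interval after selection).** *Let $(\hat A_j,\hat T_j)$ be $\delta$-accurate for candidates $j=1,\dots,M$, and put $K=(100\kappa M/\alpha)^2$. Then*
$$I=\big\{y\in[-1,1]:\ |y-\hat A_j|\le K(\hat T_j+\delta)\text{ for all }j\big\}$$
*contains $\psi$ with probability at least $1-\alpha$.*

Coverage holds whether or not a valid adjustment set exists. If one candidate has $\hat T_j=O(\delta)$, the length is $O(\kappa^2M^2\delta/\alpha^2)$.

### 6.1 Search across independent centres

In a single population, a long list can contain a candidate that happens to cancel at the realized $\theta$. The same candidate is unlikely to cancel in many populations at once.

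Consider $H$ centres, each with its own arbitrary SCM and target $\psi_h$. Their rates $\theta_h$ and their samples are independent, and each centre has $\delta$-accurate estimators for every candidate. Fix $\tau\in[\delta,1]$. For each candidate let
$$\bar A=\frac1H\sum_h\hat A_h\mathbf 1\{\hat T_h\le\tau\},\qquad F=\frac1H\sum_h\mathbf 1\{\hat T_h>\tau\}.$$

**Theorem 6.4 (Logarithmic cost).** *With probability at least $1-\alpha$, every candidate satisfies*
$$\Big|\bar A-\frac1H\sum_h\psi_h\Big|\le F+200\kappa\sqrt\tau+\frac{2\log(M/\alpha)}{H}.$$

One therefore selects the candidate with the smallest $F$. Suppose that the variables are binary, $k$ and $\kappa$ are fixed, and one candidate satisfies R1 with a uniformly strong witness in all centres. With $n_0$ samples per centre, take $\tau$ to be a large multiple of $\sqrt{(\log n_0)/n_0}$. Hoeffding's inequality gives $EF\le1/n_0$ for that candidate. Accuracy $\varepsilon$ then needs $O(\varepsilon^{-1}\log(M/\alpha))$ centres of size $O(\varepsilon^{-4}\log(1/\varepsilon))$, and this size does not depend on $M$.

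## 7 Lower bounds

We now show that no method avoids the powers of $M$ in a single population. Both constructions are acyclic and satisfy the pre-treatment assumption of [3].

**Linear models.** The following family formalizes the example in the introduction. Fix $r\ge1$. The covariates are $r$ witnesses $\mathbf W=(W_1,\dots,W_r)$ and indicators $C_0,\dots,C_p$:
$$X=a^\top\mathbf W+L+U_X,\qquad C_0=dL+L_0,\qquad C_i=a_i^\top\mathbf W+L_i\quad(1\le i\le p),$$
$$Y=\beta X+\sum_{i=0}^p\gamma_i\big(s_iC_i+(1-s_i)L_i\big)+U_Y.$$
The variables $W_j,L,L_i$ are standard normal, $U_X\sim\mathcal N(0,v)$ and $U_Y\sim\mathcal N(0,v')$, all independent. The variables $L$ and $L_i$ are latent.

The parameters are drawn independently. All entries of $a,a_i,d,\beta,\gamma_i$ are standard normal, $v$ and $v'$ are uniform on $[1,2]$, and the $s_i$ are fair bits. Thus $s_i$ decides whether $C_i$ causes $Y$ or shares a latent cause with it.

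**Theorem 7.1 (Sharp threshold).** *Almost surely, the observed law is faithful to the graph, and $(W_1,\{C_i:s_i=1\})$ satisfies R1. As $p\to\infty$, with probabilities taken over the parameters and the sample:*

1. *If $n\le4^{p/r}/p^3$, then every estimator has $\liminf\Pr(|\hat\beta-\beta|\ge c)\ge c$, where $c>0$ is an absolute constant.*
2. *If $n\ge4^{p/r}p^{11}$, then some estimator has $\hat\beta-\beta\to0$ in probability.*

The case $r=1$ shows that the base $4$ obtained from Theorem 6.1 is optimal. Every $C_i$ lies in the Markov blanket of $Y$, so local search does not help. If the graph were known, one regression with polynomially many samples would be enough.

**Nonparametric models.** Let $Y$ and the covariates take values in $\{\pm1\}$, and let $\theta$ be uniform on $[0,\frac12]$. The *strength* of a candidate under a law $P$ is
$$\min_zP(\mathbf Z=z)^2\,|\operatorname{Cov}_P(X,W\mid\mathbf Z=z)|.$$
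Call a model *$k$-certified* if some candidate with $|\mathbf Z|\le k$ has strength at least $4^{-k}/12$ under $P_0$, and $\mathbf Z\cup\{X\}$ $\sigma$-separates $W$ from $Y$.

Let $\ell^*$ be the infimum of all $\ell$ for which some interval procedure

- contains $\psi$ with probability at least $1-\alpha$ in every model, and
- has length at most $\ell$ with probability at least $3/4$ in every $k$-certified model.

**Theorem 7.2 (Minimax length).** *Let $k\ge0$, $p\ge2(k+1)$ and $\alpha\le1/5$. There is a constant $c_k$, depending only on $k$, such that for all $n$*
$$\min\Big\{\frac1{120},\ \frac{\lfloor p/(k+1)\rfloor^{2k+2}}{500\,\alpha^2\sqrt n}\Big\}\ \le\ \ell^*\ \le\ c_k\min\Big\{1,\ \frac{p^{2k+2}}{\alpha^2\sqrt n}\Big\}.$$
*The interval of Theorem 6.3 attains the upper bound.*

**Discussion.** For fixed $k$, a small length $\varepsilon$ therefore takes $\Theta\big((M/\alpha)^4\varepsilon^{-2}\big)$ samples. The exponent is twice that of the linear bound because the violation of R1 can have a double zero in $\theta$, whereas in $v$ it has at most a simple zero. Since the lower bounds are acyclic and the upper bounds allow cycles, feedback changes neither exponent.

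The bias bounds also show that, for a short list, an invalid set that passes a sufficiently precise test usually has little bias. This is consistent with the combination of modest precision and small estimation error reported in [3].

## 8 Conclusion

We determined the statistical cost of searching for an adjustment set with a witness. One generic parameter of the treatment mechanism replaces faithfulness and gives finite-sample guarantees under cycles and latent confounding. In a single population the required sample size is a power of the number of candidates, and so can be exponential in the size of the Markov blanket. Short candidate lists, several witnesses and independent centres reduce this cost.

Our guarantees average over the generic parameter, and our constants are conservative. Sharper constants and the optimal rate with several centres remain open.

## A Proofs

### A.1 Lemma 4.3

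Given the tremble indicator and the coin, the equations are those of the original model or of a perfect intervention on it. Both are simple [4], so the model with trembles is simple. The new noise enters only the equation of $X$, so no edge is added.

The non-descendants of $X$ solve a subsystem that does not involve $X$. Hence $\mathbf C$ is the same function of the original noise in every case. Conditioning on the indicator and the coin gives
$$E_\theta[X\mid\mathbf C]=(1-\theta)E_0[X\mid\mathbf C]+\tfrac\theta2,\qquad E_\theta[XY\mid\mathbf C]=(1-\theta)E_0[XY\mid\mathbf C]+\tfrac\theta2m(\mathbf C).\qquad\square$$

### A.2 Theorem 5.1

Fix a candidate and put
$$a=\operatorname{Cov}(W,X\mid\mathbf Z),\quad b=\operatorname{Cov}(X,Y^\circ\mid\mathbf Z),\quad g=\operatorname{Cov}(W,Y^\circ\mid\mathbf Z),\quad u=\operatorname{Var}(X\mid\mathbf Z).$$
The numbers $a,b,g$ and $u-v$ do not depend on $v$. Moreover,
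$$\beta_{\mathbf Z}-\beta=b/u,\qquad\operatorname{Cov}(W,Y\mid X,\mathbf Z)=g-ab/u.$$
If $ab=0$, the claimed inequality is trivial. Otherwise let $\varepsilon=\alpha/(2\kappa\sigma^2M)$. Since $v\le\sigma^2$, we have $\kappa\sigma^2\ge1$, so $\varepsilon<1$.

The event $|g-ab/u|<\varepsilon|ab|/u$ is the event $|gu/(ab)-1|<\varepsilon$. Two values $u<u'$ in this event satisfy $u/u'>(1-\varepsilon)/(1+\varepsilon)$, and hence $u'-u<2\varepsilon\sigma^2$. Its probability is therefore at most $2\kappa\sigma^2\varepsilon=\alpha/M$.

Outside this event, $|a||\beta_{\mathbf Z}-\beta|\le|\operatorname{Cov}(W,Y\mid X,\mathbf Z)|/\varepsilon$. Divide by $\sqrt{u\operatorname{Var}(W\mid\mathbf Z)}$, use $\operatorname{Var}(W\mid X,\mathbf Z)\le\operatorname{Var}(W\mid\mathbf Z)$, and take a union bound. $\square$

### A.3 Lemma 5.3

*Two quadratics.* Let $\bar e=E_0[X\mid\mathbf Z]$ and $\bar m=E[m(\mathbf C)\mid\mathbf Z]$. By Lemma 4.3, $e=(1-\theta)(\bar e+t)$ and
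$$J_\theta:=\frac{\operatorname{Cov}_\theta(XY,W\mid\mathbf Z)}{\operatorname{Cov}_\theta(X,W\mid\mathbf Z)}=J_0+tG,\qquad G=\frac{\operatorname{Cov}(m(\mathbf C),W\mid\mathbf Z)}{\operatorname{Cov}_0(X,W\mid\mathbf Z)}.$$
Relevance makes these quantities bounded and keeps $e$ away from zero. Expanding the covariances gives
$$E_\theta[XY\mid\mathbf Z]-eJ_\theta=-e^2R.\tag{1}$$
The left side equals $(1-\theta)b(t)$, where
$$b(t)=E_0[XY\mid\mathbf Z]+t\bar m-(J_0+tG)(\bar e+t)=b_0+b_1t+b_2t^2.$$
Here $b_2=-G$ and $b_1=\bar m-J_0-G\bar e$, so
$$\bar m-J_\theta=b_1+(t-\bar e)b_2.\tag{2}$$
Define the quadratics $f(t)=E[b(t)]$ and $g(t)=E[\bar e\,b(t)]$. Their coefficients $f_i,g_i$ do not depend on $\theta$. Put $N=|f_1|+|f_2|+|g_2|$.

*Bias.* By (1), $A_\theta=E[J_\theta]-E[eR]$. Since $\psi=E[\bar m]$, equation (2) gives
$$\psi-A_\theta=f_1+tf_2-g_2+E[eR].$$
As $t\in[0,\frac12]$, we obtain $|A_\theta-\psi|\le N+T_\theta$.

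*Small violations.* Again by (1),
$$f(t)=-\frac{E[e^2R]}{1-\theta},\qquad g(t)=-\frac{E[e^3R]}{(1-\theta)^2}-tf(t).$$
Hence $|f(t)|,|g(t)|\le4T_\theta$. If $T_\theta$ has three zeros, both quadratics vanish identically and $N=0$.

Let $\ell$ be the measure of the compact set $\{t\in[0,\frac12]:|f(t)|,|g(t)|\le4\varepsilon\}$, and suppose $\ell>0$. This set contains points $t_1<t_2<t_3$ with both gaps at least $\ell/2$. At consecutive points, the first divided differences of $f$ and $g$ are at most $16\varepsilon/\ell$ in absolute value. The second divided differences then give $|f_2|,|g_2|\le32\varepsilon/\ell^2$.

The first divided difference of $f$ at $t_1,t_2$ is $f_1+f_2(t_1+t_2)$. Since $t_1+t_2\le1$ and $\ell\le\frac12$, it follows that $|f_1|\le40\varepsilon/\ell^2$. Thus $\ell\le\sqrt{104\varepsilon/N}$.

Finally, $d\theta/dt=2(1-\theta)^2$, so $t$ has density at most $2\kappa$. The claim follows from $2\sqrt{104}<21$. $\square$

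### A.4 Theorem 5.4

If $N=0$, Lemma 5.3 gives $|A_\theta-\psi|\le T_\theta$, and both claims hold. If $N>0$, the first claim follows from the bound on the number of zeros. Also, the event $T_\theta\le N(\alpha/(21\kappa M))^2$ has probability at most $\alpha/M$. Outside it, $T_\theta+N\le(22\kappa M/\alpha)^2T_\theta$. A union bound finishes the proof. $\square$

### A.5 Theorem 6.1

Let $\Sigma$ be the covariance matrix of $(\mathbf C,X,Y)$. By the Gaussian covariance bound [20, Theorem 4.6.1], with probability at least $1-\alpha$,
$$(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma,\qquad\varepsilon=c_0\delta_n,$$
for an absolute constant $c_0$. Choose $c$ so large that $\varepsilon\le1/4$.

These inequalities pass to principal submatrices. They also pass to Schur complements, which are partial minima of the quadratic forms. Hence the partial covariance of any two linear combinations changes by at most $\varepsilon$ times the product of their partial standard deviations.

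It follows that every partial correlation changes by at most $2\varepsilon/(1-\varepsilon)\le3\varepsilon$. Applying the same bound to $X$ and $Y-\beta_{\mathbf Z}X$ gives $|\hat\beta_{\mathbf Z}-\beta_{\mathbf Z}|\le2\varepsilon\nu_{\mathbf Z}$.

If $|\hat\rho_{WX\cdot\mathbf Z}|\ge6\varepsilon$, then $|\rho_{WX\cdot\mathbf Z}|\ge|\hat\rho_{WX\cdot\mathbf Z}|/2$. Substitute these bounds into Theorem 5.1, and use $\kappa\sigma^2\ge1$ to absorb the term $2\varepsilon\nu_{\mathbf Z}$. $\square$

### A.6 Theorem 6.3

It suffices to show that each candidate excludes $\psi$ with probability at most $\alpha/M$.

In case (b) of Def. 6.2, exclusion requires both $\hat T<\infty$ and $K\delta<2$. Its probability is at most $2/K\le\alpha/M$.

In case (a), put $\xi=|\hat A-A_\theta|+(T_\theta-\hat T)_+$. Lemma 5.3 gives
$$|\hat A-\psi|\le\xi+\hat T+N.\tag{3}$$
Let $\tau\ge\delta$. If $T_\theta>2\tau$, then $\hat T\le\tau$ implies $\xi\ge T_\theta/2$. Markov's inequality therefore gives $P_\theta(\hat T\le\tau)\le\min\{1,2\tau/T_\theta\}$. For $N>0$, averaging over $\theta$ yields
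$$\Pr(\hat T\le\tau)\le\int_0^1\Pr(T_\theta\le2\tau/x)\,dx\le60\kappa\sqrt{\tau/N}.\tag{4}$$

Write $K=1+2K'$, so that $K'\ge(70\kappa M/\alpha)^2$. By (3), exclusion implies $\xi>K'\delta$ or $N>K'(\hat T+\delta)$. The first event has probability at most $1/K'$. The second is empty unless $N/K'>\delta$. In that case, (4) with $\tau=N/K'$ bounds its probability by $60\kappa/\sqrt{K'}$. The sum is at most $61\kappa/\sqrt{K'}\le\alpha/M$. $\square$

### A.7 Theorem 6.4

Fix a candidate and let $V_h=|\hat A_h-\psi_h|\mathbf 1\{\hat T_h\le\tau\}$. These variables are independent and lie in $[0,2]$. The error to be bounded is at most $F+H^{-1}\sum_hV_h$.

In case (b), $EV_h\le2\delta$. In case (a), equations (3) and (4) give
$$EV_h\le\delta+\tau+\min\{2,N\}\Pr(\hat T_h\le\tau)\le2\tau+60\kappa\sqrt{2\tau}.$$
In both cases $EV_h\le100\kappa\sqrt\tau$.

Since $e^{x/2}\le1+x$ on $[0,2]$, we have $E\exp(\frac12\sum_hV_h)\le\exp(100\kappa H\sqrt\tau)$. By Markov's inequality, $\sum_hV_h$ exceeds $200\kappa H\sqrt\tau+2\log(M/\alpha)$ with probability at most $\alpha/M$. Take a union bound. $\square$

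### A.8 Theorem 7.1

*Faithfulness.* The path diagram over the observed variables has the edges $W_j\to X\to Y$, $W_j\to C_i$ for $i\ge1$, and $X\leftrightarrow C_0$. It also has $C_i\to Y$ if $s_i=1$, and $C_i\leftrightarrow Y$ if $s_i=0$. For every d-connection in a path diagram, some linear Gaussian model on it has the corresponding partial correlation nonzero [21].

Take any linear Gaussian model on this diagram, and orthogonalize its errors in the order $\mathbf W,X,C_0,\dots,C_p,Y$. After rescaling the variables, it has the form in Section 7 with $v=0$ and $v'=1$. Thus the covariance minor associated with each d-connection is a nonzero polynomial in our parameters. It is therefore nonzero almost surely.

The set $\{X\}\cup\{C_i:s_i=1\}$ d-separates $W_1$ from $Y$. Without $X$, the path $W_1\to X\to Y$ is open. Hence R1 holds.

*Two possible effects.* Put
$$X'=L+U_X,\qquad Y'=\beta X'+\gamma_0\big(s_0C_0+(1-s_0)L_0\big)+U_Y,$$
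and let $\Omega$ be the covariance matrix of $(X',C_0,Y')$. Let $b_X,b_C$ and $\tau^2$ be the coefficients and the residual variance in the regression of $Y'$ on $(X',C_0)$. With $\tilde d=d/(1+v)$ and $\lambda=1/\operatorname{Var}(C_0\mid X')\in(0,1]$,
$$(b_X,b_C,\tau^2)=\begin{cases}(\beta,\ \gamma_0,\ v')&\text{if }s_0=1,\\ (\beta-\lambda\gamma_0\tilde d,\ \lambda\gamma_0,\ v'+(1-\lambda)\gamma_0^2)&\text{if }s_0=0.\end{cases}$$

Given $(d,v)$, the first triple has a positive density on $\mathbb R^2\times(1,2)$. The second has a density and gives this set positive probability. Hence $\pi=\min_{j}\Pr(s_0=j\mid\Omega)$ is positive with positive probability.

Moreover, $\beta=b_X+(1-s_0)D$, where $D=b_C\tilde d$ is a function of $\Omega$ and is nonzero almost surely. The law of $(\pi,D)$ depends on neither $p$ nor $r$. Choose $c>0$ with
$$E\big[\pi\mathbf 1\{|D|\ge2c\}\big]\ge c.\tag{5}$$
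Finally, put $\xi_0=-Da$ and $\xi_i=\gamma_ia_i$ for $i\ge1$.

*Proof of part 1.* We may assume $n=\lfloor4^{p/r}/p^3\rfloor$, and reveal $\Gamma=(\Omega,a,(a_i,\gamma_i)_{i\ge1})$ to the estimator. Then $\mathbf W,X',C_0,L_1,\dots,L_p$ can be computed from the data, and their joint law is known. The remaining coordinate is
$$Y-b_XX'-b_CC_0-\sum_{i\ge1}\gamma_iL_i=h^\top\mathbf W+\mathcal N(0,\tau^2),\qquad h=\beta a+\sum_{i\ge1}s_i\xi_i,$$
with noise independent of those variables.

Let $B$ be the Gram matrix of the $n$ observations of $\mathbf W$. A sufficient statistic consists of $B$ and $\hat h\sim\mathcal N(h,\tau^2B^{-1})$. Given $(\Gamma,B)$, the laws of $\hat h$ for $s_0=0$ and $s_0=1$ have, after a common translation, densities $f$ and $f(\cdot-\xi_0)$. Here $f$ is the density of
$$\sum_{i\ge1}(s_i-\tfrac12)\xi_i+\mathcal N(0,\tau^2B^{-1}).$$

For $i\ge1$ we have $E\cos(\omega^\top\xi_i)=(1+|\omega|^2)^{-1/2}$. Therefore
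$$\chi(\omega):=E\cos^2(\omega^\top\xi_i/2)=\tfrac12\big(1+(1+|\omega|^2)^{-1/2}\big).$$
Also $E(\omega^\top\xi_0)^2\le|\omega|^2$ and $\tau\ge1$. Plancherel's theorem and the independence of $B,\xi_0,\dots,\xi_p$ give
$$E\|f-f(\cdot-\xi_0)\|_2^2\le\int_{\mathbb R^r}\min\{4,|\omega|^2\}\,\chi(\omega)^p\,Ee^{-\omega^\top B^{-1}\omega}\,d\omega.$$
We split the integral into three regions.

- For $|\omega|\le1$, we have $\chi\le e^{-|\omega|^2/8}$. The contribution is $O(p^{-(r+2)/2})$.
- For $1\le|\omega|\le p$, we have $\chi\le7/8$. The contribution is $O(p^r(7/8)^p)$.
- For $|\omega|\ge p$, we have $\chi^p\le e\,2^{-p}$. The Gaussian factor integrates to a constant times $\sqrt{\det B}$, and $E\det B\le n^r$ by Hadamard's inequality. The contribution is $O(2^{-p}n^{r/2})=O(p^{-3r/2})$.

The total is $O(p^{-(r+2)/2})$.

Now take the ball of radius $p^{1/2+1/(2r)}$ about the origin, which has volume $O(p^{(r+1)/2})$. By Cauchy–Schwarz, the expected $L^1$ distance between the two densities on this ball is $O(p^{-1/4})$. Their expected mass outside it tends to zero, because both describe vectors of size $O_P(\sqrt p)$. So their total variation distance $\mathrm{TV}$ tends to zero in mean.

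Given $(\Gamma,B)$, any test of $s_0$ errs with probability at least $\pi(1-\mathrm{TV})$. An estimate with error less than $|D|/2$ determines $s_0$. Part 1 now follows from (5).

*Proof of part 2.* In the regression of $Y$ on all other observed variables, the coefficients of $X$, $C_0$ and $C_i$ are $b_X$, $b_C$ and $\gamma_i$. The coefficient of $\mathbf W$ is
$$b_W=-\sum_{i=0}^p(1-s_i)\xi_i.$$
Regressing $X$ and $C_i$ on $\mathbf W$, and $C_0$ on $(\mathbf W,X)$, gives $a$, $a_i$ and $\tilde d$. Estimate all these coefficients by least squares.

With $q$ Gaussian regressors of covariance $\Sigma$, coefficient $j$ has mean squared error equal to the residual variance times $(\Sigma^{-1})_{jj}/(n-q-1)$. In our regressions the residual variances are $O_P(1)$, and the entries $(\Sigma^{-1})_{jj}$ are uniformly $O_P(p)$. The largest coefficient entering the $\xi_i$ is $O_P(\sqrt{\log p})$. Consequently,
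$$|\hat b_W-b_W|+\sum_i|\hat\xi_i-\xi_i|=O_P(p^2/\sqrt n)=o_P(\varepsilon),\qquad\varepsilon:=2^{-p/r}p^{-3}.$$

With probability tending to one, $|D|$ and all $|\gamma_i|$ are at least $p^{-2}$. Condition on these values and on $s$. For each $s'\ne s$, the vector $\sum_i(s_i-s_i')\xi_i$ is then isotropic Gaussian with standard deviation at least $p^{-2}$. Its norm is at most $\varepsilon$ with probability at most $(\varepsilon p^2)^r=2^{-p}p^{-r}$.

By a union bound over the fewer than $2^{p+1}$ choices of $s'$, all these norms exceed $\varepsilon$ with probability tending to one. Hence the minimizer $\hat s$ of $|\hat b_W+\sum_i(1-s_i')\hat\xi_i|$ equals $s$ with probability tending to one. The estimator $\hat\beta=\hat b_X+(1-\hat s_0)\hat D$ is therefore consistent. $\square$

### A.9 Theorem 7.2

**Upper bound.** Let $s=4^{-k}/12$. All constants in this part depend only on $k$.

For one candidate, the empirical table of $(W,\mathbf Z,X,Y)$ has expected $\ell^1$ error $O(n^{-1/2})$. Strength is a Lipschitz function of the table, being a minimum of absolute values of quadratic polynomials. On tables of strength at least $s/32$, all denominators in $A$ and $T$ are bounded away from zero. So $A$ and $T$ are bounded and Lipschitz there.

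Use plug-in estimators, with $\hat A=0$ when it is undefined and $\hat T=\infty$ when the empirical strength is below $s/4$. By Lemma 4.3, the strength under $P_\theta$ is $1-\theta$ times the strength under $P_0$. There are two cases.

- If the strength under $P_0$ is below $s/8$, Markov's inequality gives case (b) of Def. 6.2 with $\delta=O(n^{-1/2})$.
- Otherwise the strength is at least $s/16$ for all $\theta$. The empirical strength is then at least $s/32$, except with probability $O(n^{-1/2})$. This gives case (a) with $\delta=O(n^{-1/2})$.

Theorem 6.3 now gives coverage in every model. In a $k$-certified model, some candidate has $T_\theta=0$ and strength at least $s/2$ for all $\theta$. For $n$ above a constant, it has $\hat T=O(n^{-1/2})$ with probability at least $3/4$. The bound follows from $M\le p^{k+1}$ and the fact that the length never exceeds $2$.

**Lower bound.** Put $m=\lfloor p/(k+1)\rfloor$ and $M_0=m^{k+1}$, and let $\Delta$ be the claimed lower bound. We construct certified and confounded models whose observed laws nearly agree, while their targets differ by at least $\Delta$.

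*Step 1: the covariates.* Let $S=(S_1,S_2,S_3)$ be latent independent fair signs. Form blocks $l=0,\dots,k$, each with covariates $C_{l,0},\dots,C_{l,m-1}$. Any remaining covariates are independent fair signs. The weights $\omega_l=(m-1)m^l/(M_0-1)$ sum to one. Generate the blocks as follows.

1. Draw $J$ uniformly from $\{1,2,3\}$. Draw $J-1$ block labels independently from $\omega$, and let $q_l$ count the draws of label $l$.
2. Draw independent signs $\epsilon_{l,i}$ with means $(i/(m-1))^{q_l}$, where $0^0=1$.
3. Draw independent fair signs $B_1,\dots,B_k$. Set $B_0=S_JB_1\cdots B_k$ and $C_{l,i}=B_l\epsilon_{l,i}$.

Choose one index $i_l$ in each block. Let $W=C_{0,i_0}$, $\mathbf Z=(C_{l,i_l})_{l\ge1}$ and $\Pi=\prod_lC_{l,i_l}$. Then $\mathbf Z$ is uniform and independent of $(S,\Pi)$, and
$$E[\Pi\mid S]=\tfrac13(S_1+aS_2+a^2S_3),\qquad a=\sum_l\frac{\omega_li_l}{m-1}.\tag{6}$$
As the indices vary, $a$ runs through the grid $\mathcal G=\{0,\frac1{M_0-1},\dots,1\}$.

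*Step 2: treatment and outcome.* Given $S$, draw the treatment $X^\circ$ before trembles with mean $\frac12+\frac14S_1$, independently of the covariates. By (6), each candidate above has $|\operatorname{Cov}_0(X,W\mid\mathbf Z)|=1/12$. Its strength is therefore $4^{-k}/12$.

Let $y(u,S)$ be affine in $u$, with $|y|\le\frac18$ for $u\in[-\frac12,1]$. Given $(S,X^\circ)$, draw a sign $Y_1$ such that
$$E[X^\circ Y_1\mid S]=y(\tfrac12,S),\qquad E[(1-X^\circ)Y_1\mid S]=-y(-\tfrac12,S).$$
This is possible because both values of $X^\circ$ have conditional probability at least $\frac14$. Let $Y_0$ be an independent fair sign, and put $Y=Y_X$.

The target $\psi=EY_1$ is the slope of $u\mapsto E\,y(u,S)$. For $u=\frac12+t\in[\frac12,1]$, the computation in Lemma 4.3 gives
$$E_\theta[Y\mid X=1,S]=\frac{y(u,S)}{u+S_1/4}.\tag{7}$$
So $P_\theta$ depends on $y$ only through $y(u,\cdot)$ at this value of $u$.

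*Step 3: certified models.* For $\mu\in[0,3\Delta]$ and $\zeta,\eta\in[0,1]$, let
$$y_{\mu,\zeta,\eta}=\mu(u+\tfrac14S_1)+\Delta u\big[(\zeta^2-\eta^2)S_1-2\zeta S_2+S_3\big].$$
This function is bounded by $8\Delta\le\frac18$, and its target is $\mu$.

By (6), the bracket has mean zero, and its covariance with $\Pi$ is $\frac13((a-\zeta)^2-\eta^2)$. Suppose that $\eta=|a-\zeta|$ for some $a\in\mathcal G$, and take the corresponding candidate. Then the bracket has conditional mean zero given $\Pi$. Evaluating at $u=\pm\frac12$ shows that $E[Y_1\mid X^\circ,\Pi]=\mu$. Since $Y_1$ is binary, $(Y_0,Y_1)$ is independent of $(W,\mathbf Z,X^\circ)$.

We may therefore generate the same laws from two independent latent variables, $U_1=(W,\mathbf Z,X^\circ)$ and $U_2=(Y_0,Y_1)$. The other covariates become childless nodes, drawn from their joint conditional law given $(U_1,U_2)$. In this acyclic graph, $\mathbf Z\cup\{X\}$ d-separates $W$ from $Y$. So the model is $k$-certified.

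*Step 4: confounded models.* For $(\psi,w)\in\mathcal B=[\Delta,5\Delta]\times[-1,\frac12]$, let
$$y'_{\psi,w}=\psi(u+\tfrac14S_1)-\Delta+\Delta\big[(uw^2+w)S_1-(2uw+1)S_2+uS_3\big].$$
This function is affine in $u$ and bounded by $14\Delta\le\frac18$. Its target is $\psi$. Direct substitution gives, for each $u\in[\frac12,1]$,
$$y'_{\psi,w}(u,\cdot)=y_{\mu,\zeta,0}(u,\cdot)\qquad\text{when}\quad\psi=\mu+\frac\Delta u,\quad w=\zeta-\frac1{2u}.\tag{8}$$
For fixed $u$, this translation maps $[0,3\Delta]\times[0,1]$ into $\mathcal B$, and $\psi-\mu\ge\Delta$.

*Step 5: distance between the laws.* Let $\mathcal E$ consist of the points $\zeta\in[0,1]$ whose distance $\eta(\zeta)$ to $\mathcal G$ is at most $5\alpha/(2(M_0-1))$. Then $\mathcal E$ has measure $5\alpha$, and $\eta(\zeta)\le5\alpha/M_0$ on $\mathcal E$.

Compare $y_{\mu,\zeta,\eta(\zeta)}$ with $y_{\mu,\zeta,0}$ at a fixed $\theta$. Their conditional means (7) lie in $[-\frac12,\frac12]$ and differ by at most $2\Delta\eta^2$. The $\chi^2$ divergence for one observation is therefore at most $\frac{16}3\Delta^2\eta^4$, even if $S$ is revealed. The same bound holds for the Kullback–Leibler divergence. By Pinsker's inequality, for $\zeta\in\mathcal E$ the laws of the samples have total variation distance at most
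$$2\sqrt n\,\Delta\eta^2\le\frac{50\alpha^2\sqrt n\,\Delta}{M_0^2}\le\frac1{10}.$$

*Step 6: contradiction.* Suppose that a procedure $I$ meets both requirements with some $\ell<\Delta$. Fix $(\mu,\zeta)\in[0,3\Delta]\times\mathcal E$, and consider the event that $I$ contains $\mu$ and has length at most $\ell$.

In the certified model $y_{\mu,\zeta,\eta(\zeta)}$, this event has probability at least $\frac34-\alpha$. By Step 5, in the model $y_{\mu,\zeta,0}$ it has probability at least $\frac34-\frac15-\frac1{10}=\frac9{20}$. On this event, $I$ excludes $\mu+\Delta/u$.

Now average the probability of non-coverage in the models $y'_{\psi,w}$ over $\mathcal B$, which has area $6\Delta$. For each $\theta$, change variables by (8) and keep only $(\mu,\zeta)\in[0,3\Delta]\times\mathcal E$. By Fubini's theorem, the average is at least
$$\frac{3\Delta\cdot5\alpha}{6\Delta}\cdot\frac9{20}=\frac98\,\alpha>\alpha.$$
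This contradicts the coverage requirement. Hence $\ell^*\ge\Delta$. $\square$
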